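\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\adj}{adj}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qb}{\overline{Q}}

\title{Nearly sharp convergence rates for alternating minimization\\ in mean field inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization of the mean field objective is known to converge, at a rate governed by a \L{}ojasiewicz exponent that depends on the model in an unspecified way. We nearly determine the worst case. For every posterior on $N$ binary variables, with or without a proximal term, the iterates converge as $O(t^{-\alpha})$ with $\alpha=2^{-O(N\log N\log\log N)}$, and some posteriors force $\alpha\le(2/3)^{N-3}$. Slow convergence is nevertheless exceptional: for every model, the rate is linear at all but finitely many temperatures. Convergence itself holds for any order that updates each variable infinitely often.
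\end{abstract}

\section{Introduction}

Mean field inference replaces a posterior $P$ by a product distribution $Q$, usually found by minimizing $KL(Q\|P)$ one factor at a time. Baqu\'e, Hours, Fleuret and Fua~\cite{BHFF} proved that this procedure converges to a critical point when the variables are visited cyclically and a Kullback--Leibler proximal term is added. Their rate is $t^{-(1-\theta)/(2\theta-1)}$, where $\theta<1$ is a \L{}ojasiewicz exponent, and it is linear if the Hessian at the limit is assumed positive definite. They give no bound on $\theta$ and no criterion for the Hessian assumption.

General results on block coordinate descent leave the same questions open. Those of Xu and Yin allow one to drop the proximal term when each block problem is strongly convex~\cite{XY13}, or to vary the order within windows of bounded length~\cite{XY17}, but their rates also involve an unknown $\theta$. Explicit rates have been obtained under log-concavity~\cite{AL,LZ} or contraction conditions~\cite{BPY,CCP}. For ferromagnetic Ising models with fields of one sign, Koehler~\cite{Koehler} proved that the parallel iteration started from the all-ones vector converges as $O(t^{-1/3})$, and gave an example with rate $t^{-1/2}$. For unrestricted models, the best published tool we know of is Gabrielov's bound on Pfaffian multiplicities and \L{}ojasiewicz exponents~\cite{Gab}, which is of order $2^{\Theta(N^2)}$ for the mean field equations in $N$ variables.

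We show that the best convergence exponent valid for all models on $N$ binary variables is $2^{-N^{1+o(1)}}$. More precisely, Theorems~\ref{thm:main} and~\ref{thm:slow} establish the following.
\begin{itemize}
\item For every model, the iterates converge as $O(t^{-1/M_N})$, with an explicit $M_N=2^{O(N\log N\log\log N)}$.
\item For some models they converge no faster than $t^{-(2/3)^{N-3}}$. Even for pairwise models on a tree the rate can be as slow as $t^{-1/(2N-2)}$, so no exponent is valid in all dimensions.
\item For every energy and prior, the rate is linear outside a finite set of temperatures.
\item The iterates converge whenever each variable is updated infinitely often, however long the gaps between its updates.
\end{itemize}
As in~\cite{BHFF}, the rates are asymptotic, and their constants depend on the model and on the run.

The upper bound rests on a multiplicity estimate for holomorphic maps with a rational Jacobian. Its starting point is due to Gabrielov and Khovanskii~\cite{GK}, who express a multiplicity as an integral with respect to the Euler characteristic. Their estimate of that integral gives $2^{O(N^2\log N)}$ here, and we replace it by a recursion. Such estimates apply only to isolated zeros. We check this hypothesis with Ax's theorem~\cite{Ax}, following the argument that Wang~\cite{Wang} and Okuno~\cite{Okuno} used for Gaussian mixtures, and claim no novelty for that step.

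\begin{table}[h]
\centering
\caption{Notations}
\medskip
\fbox{\begin{minipage}{0.9\textwidth}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\partial_i$ the $i$-th partial derivative, and $\logit q=\log\frac{q}{1-q}$.
\item $Q=(q_1,\dots,q_N)\in(0,1)^N$ is identified with a product of Bernoulli distributions.
\item $c$ and $C$ are positive constants, independent of time, which may change from line to line.
\item $N\ge2$ throughout, and $M_N=(10N^2)^{4N(5+\log_2\log_2N)}$.
\end{itemize}
\end{minipage}}
\end{table}

\section{Variational inference problem}

Let $\Psi:\{0,1\}^N\to\RR$ be an arbitrary energy, $p\in(0,1)^N$ a prior and $\beta>0$ an inverse temperature. The posterior is
\[
P(X)=\frac1Z\,e^{-\beta\Psi(X)}\prod_i p_i^{X_i}(1-p_i)^{1-X_i}.
\]
The setting of~\cite{BHFF} is $\beta=1$. Write $l(q,q')=q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}$. Up to an additive constant, $KL(Q\|P)$ equals
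\[
G(Q)=\beta\,\Omega(Q)+\sum_i l(q_i,p_i),\qquad \Omega(Q)=E_Q(\Psi(X)).
\]
The function $\Omega$ is a multilinear polynomial, and every real multilinear polynomial arises from some $\Psi$. The critical points of $G$ are the solutions of
\begin{equation}\label{eq:crit}
\partial_iG(Q)=\logit q_i-\logit p_i+\beta\,\partial_i\Omega(Q)=0,\qquad i=1,\dots,N.
\end{equation}

\section{Proximal alternate minimization algorithm}

\paragraph{Update rule}
A \emph{run} is specified by a starting point $Q^0\in(0,1)^N$, indices $i_t\in\{1,\dots,N\}$ and weights $\lambda_t\in[0,\Lambda]$, where $\Lambda<\infty$. At time $t$, only the coordinate $i=i_t$ changes:
\[
q_i^{t+1}=\argmin_q\big\{G(q_1^t,\dots,q_{i-1}^t,q,q_{i+1}^t,\dots,q_N^t)+\lambda_t\,l(q,q_i^t)\big\}.
\]
Since $\partial_i\Omega$ does not depend on $q_i$, the minimizer is given by
\begin{equation}\label{eq:update}
\logit q_i^{t+1}=\logit q_i^t-\frac{\partial_iG(Q^t)}{1+\lambda_t}.
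\end{equation}

\paragraph{Order of the updates}
A run is \emph{fair} if every index occurs infinitely often. It is \emph{essentially cyclic}, with period $T$, if every index occurs in any $T$ consecutive steps. The algorithm of~\cite{BHFF} is the cyclic run with $Q^0=p$ and a constant $\lambda_t>0$. The classical algorithm has $\lambda_t=0$. We count single updates and not sweeps, which only affects constants.

\section{Convergence of the algorithm}

We first prove the multiplicity estimate. We then use it to bound the \L{}ojasiewicz exponent of $G$, and conclude by a descent argument.

\subsection{A general multiplicity result}

For a holomorphic germ $g:(\CC^k,0)\to(\CC^k,0)$, let $\mult g=\dim_\CC\mathcal O/(g)$, where $\mathcal O$ is the ring of convergent power series and $\mathfrak m$ is its maximal ideal. Set
\[
r=2N+1,\qquad \rho=2r+1,
\]
and call $g$ \emph{regular} if $\|g(z)\|\ge c\|z\|^r$ near $0$ for some $c>0$. We use three standard facts. The first two follow from Nakayama's lemma and the third from Rouch\'e's theorem.
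\begin{itemize}
\item[(M1)] If $\mult g=\mu<\infty$, then $\mathfrak m^\mu\subset(g)$, so $\|g(z)\|\ge c\|z\|^\mu$ near $0$.
\item[(M2)] $\mult g\ge j$ if and only if $\dim\mathcal O/((g)+\mathfrak m^j)\ge j$. This is a system of polynomial equations in finitely many Taylor coefficients of $g$.
\item[(M3)] Adding terms of order greater than $r$ to a regular germ preserves its regularity and its multiplicity.
\end{itemize}

\paragraph{Euler characteristic}
All sets in this subsection are definable in the o-minimal structure $\RR_{\rm an}$, which contains the semialgebraic sets. We use the following facts from~\cite[Chapters 4 and 9]{vdD}. The o-minimal Euler characteristic $\chi$ is additive and agrees with the usual one on compact sets. For a definable function $\varphi$ with finitely many integer values, the integral $\int\varphi\,d\chi=\sum_jj\,\chi(\varphi^{-1}(j))$ satisfies Fubini's theorem along definable maps. The frontier of a nonempty definable set has smaller dimension than the set. A continuous definable map is trivial over each cell of some finite decomposition of its target (Hardt triviality).

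The next formula is that of~\cite{GK}. We include a proof of the version we need.

\begin{lemma}\label{lem:GK}
Let $F:(\CC^N,x_0)\to(\CC^N,0)$ have an isolated zero of multiplicity $\mu$. Let $R$ be a polynomial map, let $F_s=F+sR$, and let $m_s(x)$ be the multiplicity of $F_s-F_s(x)$ at $x$. For every small $\varepsilon>0$ and all sufficiently small $s>0$,
\[
\mu=\int_{B(\varepsilon)}m_s\,d\chi,\qquad B(\varepsilon)=\{x:\|x-x_0\|\le\varepsilon\}.
\]
\end{lemma}

\begin{proof}
Fix a small closed ball $U$ around $x_0$ containing no other zero of $F$, and put $X_s(\eta)=\{x\in U:\|F_s(x)\|\le\eta\}$. By Rouch\'e's theorem there is $\eta_0>0$ such that, for small $s$, every $y$ with $\|y\|\le\eta_0$ has exactly $\mu$ preimages in $U$ under $F_s$, counted with multiplicity. Hence $m_s\le\mu$ on $X_s(\eta_0)$, and Fubini's theorem gives
\[
\int_{X_s(\eta)}m_s\,d\chi=\mu\qquad(0<\eta\le\eta_0).
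\]
Take $\varepsilon$ small enough that $B(\varepsilon)\subset X_s(\eta_0)$ for small $s$. By (M2), the sets $Z_{j,s}=\{x\in U:m_s(x)\ge j\}$ are compact and form definable families. It suffices to show that $Z_{j,s}\cap B(\varepsilon)$ and $Z_{j,s}\cap X_s(\eta)$ have the same homology for $1\le j\le\mu$, for a suitable $\eta$.

Apply Hardt triviality to the maps $(x,s)\mapsto(s,\|x-x_0\|)$ and $(x,s)\mapsto(s,\|F_s(x)\|)$ on each of these $\mu$ families, over $s>0$. The closure of the union of the cells of dimension at most one meets the line $s=0$ in a finite set. So there is $\varepsilon_0\in(0,\eta_0)$ with the following property. For $0<a<b<\varepsilon_0$ and small $s$, both functions are trivial on $Z_{j,s}$ over $[a,b]$, and therefore their sublevel sets at $a$ are deformation retracts of those at $b$.

Given $\varepsilon<\varepsilon_0$, choose successively $\eta$, $\varepsilon'$ and $\eta'$ small enough that, for all small $s$,
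\[
X_s(\eta')\subset B(\varepsilon')\subset X_s(\eta)\subset B(\varepsilon).
\]
After intersecting with $Z_{j,s}$, the composite of any two consecutive inclusions induces an isomorphism in homology. Hence so does each of the three inclusions.
\end{proof}

For $m\ge N$, let $B\subset\CC^m$ denote the set of points whose first $N$ coordinates lie in $B(\varepsilon)$.

\begin{lemma}\label{lem:Milnor}
Let $S\subset\CC^m$ be defined by any number of polynomial equations and by at most $b$ conditions of the form ``the polynomials of a given list do not all vanish''. If all the polynomials have degree at most $e$, where $b,e\ge1$, then $|\chi(S\cap B)|\le2(2be+8)^{2m}$.
\end{lemma}

\begin{proof}
Taking products of one polynomial from each list, we write $S=V\setminus V'$, where $V'\subset V$ are both defined by equations of degree at most $be$. By the conic structure at infinity, for large $L$,
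\[
\chi(V\cap B)=\chi(V\cap B\cap\{\|a\|\le L\})-\chi(V\cap B\cap\{\|a\|=L\}).
\]
Replace the equations $f_i=0$ of $V$ by $-\sum|f_i|^2\ge0$. Both compact sets on the right are then defined in $\RR^{2m}$ by weak inequalities whose degrees sum to at most $\Delta=2be+6$. By Milnor's theorem~\cite{Milnor}, the Betti numbers of such a set sum to at most $\frac12(\Delta+2)(\Delta+1)^{2m-1}$. The same applies to $V'$.
\end{proof}

\paragraph{Generic jets}
Let $J_k$ be the space of polynomial maps $g:\CC^k\to\CC^k$ of degree at most $r$ with $g(0)=0$. The \emph{corank} of $g$ is that of its Jacobian at $0$. The \emph{jet} of a map $H$ at $z$ is the Taylor polynomial of degree $r$ of $w\mapsto H(z+w)-H(z)$. Generic perturbations of the following kind are classical; see for instance~\cite{GK,BN}.

\begin{lemma}\label{lem:generic}
Let $A$ be a complex constructible set of dimension at most $n+e$, with $n\le N$, and let $\mathcal P$ be a finite-dimensional complex vector space. Let
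\[
(a,R)\longmapsto\big(y(a,R),\,g(a,R)\big)\in\CC^e\times J_k
\]
be a polynomial map which, for each $a\in A$, is affine and surjective as a function of $R\in\mathcal P$. For $R$ outside a semialgebraic null set, the following holds on $W=\{a\in A:y(a,R)=0\}$. Every $g(a,R)$ is regular, and for each $\kappa$ the subset of $W$ where its corank is $\kappa$ has complex dimension at most $n-\kappa^2$. In particular, that subset is empty if $\kappa^2>n$.
\end{lemma}

\begin{proof}
Dimensions in this proof are real. Let $T_j$ be the semialgebraic set of polynomial maps $g$ of degree at most $j$ with $g(0)=0$ and $\liminf_{z\to0}\|g(z)\|/\|z\|^j=0$. We claim that $T_j$ has codimension at least $j$. Truncation maps $T_j$ into $T_{j-1}$. So it suffices to show, for a fixed $g$ of degree less than $j$, that the homogeneous maps $h$ of degree $j$ with $g+h\in T_j$ form a set of positive codimension.

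Let $Y$ be the set of finite limit points of $(z/\|z\|,\,g(z)/\|z\|^j)$ as $z\to0$. Then $\{0\}\times Y$ lies in the frontier of the $2k$-dimensional set $\{(\|z\|,z/\|z\|,g(z)/\|z\|^j):z\ne0\}$, so $\dim Y\le2k-1$. If $g+h\in T_j$, then $h(\omega)=-v$ for some $(\omega,v)\in Y$. For each $(\omega,v)$, this imposes $2k$ independent real affine conditions on $h$. The claim follows.

Now let $T\subset J_k$ be semialgebraic of codimension at least $c$. By surjectivity, the set of pairs $(a,R)$ with $y=0$ and $g\in T$ has dimension at most $2n-c+\dim\mathcal P$. Its fibre over $R$ therefore has dimension at most $2n-c$, outside a semialgebraic null set of $R$. Apply this to $T_r$, for which $c=r>2n$, and to the set of jets of corank $\kappa$, for which $c=2\kappa^2$.
\end{proof}

\paragraph{Two operations on families}
A \emph{family} with $k$ variables, $m\ge N$ parameters and degree $d\ge1$ is a pair $(S,g)$. Here $S\subset\CC^m$ is constructible, $a\mapsto g_a\in J_k$ is a polynomial map of degree at most $d$, and $g_a$ is regular for every $a\in S$. By B\'ezout's theorem $\mult g_a\le r^k$ on $S$, so by (M2) we can define
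\[
\mathcal I(S,g)=\int_{S\cap B}\mult g_a\,d\chi(a).
\]
The first operation lowers the number of variables, at the price of multiplying the degree.

\begin{lemma}[Reduction]\label{lem:reduce}
Suppose that $g_a$ has the same corank $\kappa$ for all $a\in S$, with $1\le\kappa<k$. Order the minors of size $k-\kappa$ of its Jacobian, and divide $S$ into at most $4^k$ pieces according to the first one that does not vanish. On each piece there is a family $h$ with $\kappa$ variables and degree $4rkd$ such that $\mult h_a=\mult g_a$.
\end{lemma}

\begin{proof}
On a given piece, permute variables and components so that $z=(u,w)$ and $g=(g',g'')$, where $w$ and $g''$ have $\kappa$ components and $A=\partial g'/\partial u\,(0)$ is invertible. Put $\delta=\det A$ and $e=kd$. The equation
\[
\delta^{-2}\adj(A)\,g'(\delta U,\delta^2W)=0
\]
has the form $U=\Phi(U,W)$, where $\Phi$ has no constant term and no term linear in $U$. The coefficients of the monomials of degree $i\ge1$ in $\Phi$ are polynomials in $a$ of degree at most $(2i-1)e$.

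Let $U(W)$ be the solution given by the implicit function theorem. We claim that its Taylor coefficients of order $j$ are polynomials in $a$ of degree at most $(4j-3)e$. This is clear for $j=1$. For $j\ge2$, a monomial of $\Phi$ of degree $i\ge2$, whose factors contribute orders $j_1+\dots+j_i=j$, gives by induction a degree at most
\[
(2i-1)e+\sum_{\nu}(4j_\nu-3)e=(4j-i-1)e\le(4j-3)e.
\]
It follows that the coefficients of order $j$ of $\tilde h_a(W)=g''(\delta U(W),\delta^2W)$ have degree at most $d+(4j-2)e\le4je$.

The germ $\tilde h_a$ is the restriction of $g''$ to the smooth germ $\{g'=0\}$, so it has the same local algebra as $g_a$. It is regular because $\|\tilde h_a(W)\|=\|g_a(\delta U(W),\delta^2W)\|\ge c\|\delta^2W\|^r$. By (M3), we can take for $h_a$ its jet at $0$.
\end{proof}

The second operation exchanges the zero at the origin for zeros elsewhere, which can be made generic. It increases the degree only additively.

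\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that $\dim S\le n\le N$. There are families $(S_\kappa,g^*)$, $0\le\kappa\le k$, with $k$ variables, $m+k$ parameters and degree $d+\rho$, such that $g^*$ has corank $\kappa$ on $S_\kappa$, $\dim S_\kappa\le n-\kappa^2$, and
\begin{equation}\label{eq:exchange}
\mathcal I(S,g)=\rho^k\chi(S\cap B)-\sum_{\kappa=0}^k\mathcal I(S_\kappa,g^*).
\end{equation}
Each $S_\kappa$ is defined inside $S\times\CC^k$ by equations and at most two non-vanishing conditions as in Lemma~\ref{lem:Milnor}, all of degree at most $k(d+\rho)$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of polynomial maps $\CC^k\to\CC^k$ whose monomials have degrees between $r+1$ and $\rho$. For $R\in\mathcal P$, put $H_a=g_a+R$ and let $g^*_{a,z}$ be the jet of $H_a$ at $z$. Both $H_a(z)$ and $g^*_{a,z}$ have degree at most $d+\rho$ in $(a,z)$.

The space $\mathcal P$ contains $z_i^{r+1}$ times any polynomial map of degree at most $r$. Hence $R\mapsto(H_a(z),g^*_{a,z})$ is surjective whenever $z\neq0$. Choose $R$ by Lemma~\ref{lem:generic}, with $A=S\times(\CC^k\setminus\{0\})$ and $e=k$. We also require that the part of $R$ of degree $\rho$ vanishes only at $0$, which is a generic condition. Let $S_\kappa$ be the set of $(a,z)\in A$ such that $H_a(z)=0$ and $g^*_{a,z}$ has corank $\kappa$. These families have the stated properties, the corank being expressed by minors.

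The map $H_a$ has no zero at infinity, so it has exactly $\rho^k$ zeros counted with multiplicity. By (M3), for $a\in S$,
\[
\mult g_a=\rho^k-\sum_{z\ne0,\;H_a(z)=0}\mult g^*_{a,z}.
\]
Integrating over $S\cap B$ and applying Fubini's theorem gives~\eqref{eq:exchange}.
\end{proof}

\paragraph{Multiplicity bound}
An exchange adds $k$ parameters, whereas a corank $\kappa$ removes $\kappa^2$ dimensions. We therefore apply a reduction only when $\kappa^2<k$. This keeps the number of parameters linear in $N$, and it can happen only about $\log\log N$ times.

\begin{proposition}\label{prop:mult}
Let $F:(\CC^N,x_0)\to(\CC^N,0)$ be holomorphic, with an isolated zero of multiplicity $\mu$. Suppose that $\partial_jF_i=\pi_{ij}/\pi_0$ for polynomials of degree at most $D$, where $D\ge1$ and $\pi_0(x_0)\ne0$. Then
\[
\mu\le\Big(D\,(10N^2)^{4+\log_2\log_2N}\Big)^{4N}.
\]
\end{proposition}

\begin{proof}
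\emph{The initial families.} A derivative of $F$ of order $j\ge1$ is a polynomial of degree at most $jD$ divided by $\pi_0^j$. For $R\in J_N$, let $g_x$ be $\pi_0(x)^r$ times the jet of $F+R$ at $x$. It extends to a polynomial in $x\in\CC^N$ of degree at most $r(D+1)$, and $R\mapsto g_x$ is affine and surjective when $\pi_0(x)\neq0$.

Apply Lemma~\ref{lem:generic} with $A=\{\pi_0\ne0\}$, $e=0$ and $n=N$. Almost every ray from the origin meets the exceptional set in a semialgebraic null set, hence in a finite set. So we can fix $R$ such that $sR$ is non-exceptional for all small $s>0$. Take $\varepsilon$ and $s$ as in Lemma~\ref{lem:GK}, with $B(\varepsilon)\subset A$, and define $g$ using $sR$. By (M3),
\[
\mu=\sum_{\kappa=0}^N\mathcal I(S_\kappa,g),
\]
where $S_\kappa\subset A$ is the locus of corank $\kappa$ and $\dim S_\kappa\le N-\kappa^2$.

\emph{The recursion.} Consider a family of constant corank $\kappa$ with $k$ variables. If it is empty or $\kappa=0$, we stop, since then $\mathcal I=\chi(S\cap B)$. Otherwise we \emph{process} it as follows.
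\begin{enumerate}
\item If $\kappa^2<k$, apply Lemma~\ref{lem:reduce}. If not, keep the family as a single piece. In both cases the new number of variables $k'$ satisfies $k'\le\kappa^2$.
\item Apply Lemma~\ref{lem:exchange} to each piece, and continue with the resulting families.
\end{enumerate}
Follow one branch of the recursion, and let $\kappa_1,\kappa_2,\dots$ be the coranks of the families processed along it. The $j$-th of them is nonempty and has dimension at most $N-\kappa_1^2-\dots-\kappa_j^2$. Therefore
\begin{equation}\label{eq:budget}
\sum_jk'_j\le\sum_j\kappa_j^2\le N.
\end{equation}
So the branch contains at most $N$ exchanges, and every family on it has at most $2N$ parameters.

A reduction requires $k\ge2$ and replaces $k$ by a number at most $\min(\sqrt k,k/2)$. So the branch contains at most $J=1+\log_2\log_2N$ reductions, and the values of $k$ at which they occur sum to at most $2N$.

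\emph{Size of each term.} We have $4rN\le10N^2$ and $r(D+1)+N\rho\le10N^2D$. Hence every family has degree at most
\[
\big(r(D+1)+N\rho\big)(4rN)^J\le d_*:=D(10N^2)^{J+1}.
\]
Every set $S$ that occurs is defined by polynomials of degree at most $Nd_*$, with at most $3N+2\le4N$ non-vanishing conditions. Lemma~\ref{lem:Milnor} gives
\[
|\chi(S\cap B)|\le2(8N^2d_*+8)^{4N}\le2(10N^2d_*)^{4N}.
\]

\emph{Number of terms.} By~\eqref{eq:budget}, the product of the branching numbers along any branch is at most
\[
(N+1)\,4^{2N}\prod_j(k_j'+1)\le2^{6N}.
\]
So the recursion has at most $2^{6N}$ leaves. Each exchange contributes one term $\pm\rho^{k'}\chi(S\cap B)$ and has its own leaf of corank $0$, possibly empty. Each leaf contributes one term $\pm\chi(S\cap B)$. Thus
\[
\mu\le2^{6N+1}\rho^N\cdot2(10N^2d_*)^{4N}\le\big(D(10N^2)^{J+3}\big)^{4N},
\]
where we used $2^{6N+2}\rho^N\le(10N^2)^{4N}$.
\end{proof}

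\subsection{Properties}

\paragraph{Critical points}
We use the following case of Ax's theorem~\cite{Ax}. If $\nu\ge1$ and the power series $u_1,\dots,u_\nu\in s\,\CC[[s]]$ are linearly independent over $\mathbb Q$, then $\CC(u_1,\dots,u_\nu,e^{u_1},\dots,e^{u_\nu})$ has transcendence degree at least $\nu+1$ over $\CC$.

\begin{lemma}\label{lem:isolated}
Fix $\Psi$ and $p$.
\begin{itemize}
\item[(a)] For every $\beta$, each critical point of $G$ in $(0,1)^N$ is an isolated zero of the holomorphic extension of $\nabla G$. The same holds for the function obtained from $G$ by freezing some coordinates.
\item[(b)] For all but finitely many $\beta$, the Hessian of $G$ is invertible at every critical point.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(Q(s),\beta(s))$ be a germ of holomorphic curve satisfying~\eqref{eq:crit}, with $Q(0)\in(0,1)^N$. Suppose that $\beta(s)$ is algebraic over $K=\CC(q_1(s),\dots,q_N(s))$. We show that the curve is constant.

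Put $u_i(s)=\logit q_i(s)-\logit q_i(0)$, so that $K=\CC(e^{u_1},\dots,e^{u_N})$. Renumber so that $u_1,\dots,u_\nu$ is a basis of the $\mathbb Q$-span of the $u_i$. Each $e^{u_i}$ has a positive power that is a Laurent monomial in $e^{u_1},\dots,e^{u_\nu}$, so $K$ has transcendence degree at most $\nu$. By~\eqref{eq:crit}, every $u_i$ is algebraic over $K$. Ax's theorem then forces $\nu=0$. So $Q(s)$ is constant, $K=\CC$, and $\beta(s)$ is constant too.

A complex analytic set contains a nonconstant holomorphic curve through each of its non-isolated points. Taking $\beta$ constant therefore proves (a). Freezing coordinates preserves the form of~\eqref{eq:crit}.

For (b), consider the set of $(Q,\beta)\in(0,1)^N\times\RR$ that satisfy~\eqref{eq:crit} and
\[
\det\Big(\operatorname{diag}\Big(\frac1{q_i(1-q_i)}\Big)+\beta\,\nabla^2\Omega(Q)\Big)=0.
\]
Along a holomorphic curve of solutions, this is a polynomial equation for $\beta(s)$ over $K$ with a nonzero constant term. So $\beta(s)$ is algebraic over $K$ and the curve is constant. The set is thus discrete. It is definable in the real exponential field, which is o-minimal~\cite{Wilkie}, so it is finite.
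\end{proof}

\paragraph{Kurdyka--\L{}ojasiewicz exponent}

\begin{proposition}\label{prop:KL}
Let $\Qb$ be a critical point of $G$, and let $\mu$ be the multiplicity of $\nabla G$ at $\Qb$. Then $\mu\le M_N$, and near $\Qb$
\[
\|\nabla G(Q)\|\ge c\,|G(Q)-G(\Qb)|^\theta,\qquad\theta=\frac\mu{\mu+1}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:isolated}(a), Proposition~\ref{prop:mult} applies to $F=\nabla G$, with $\pi_0=\prod_iq_i(1-q_i)$ and $D=3N\le10N^2$. This gives $\mu\le M_N$. The Bochnak--\L{}ojasiewicz inequality~\cite{BL} states that a real analytic function satisfies $|G(Q)-G(\Qb)|\le C\|Q-\Qb\|\,\|\nabla G(Q)\|$ near $\Qb$. By (M1), the right side is at most $C\|\nabla G(Q)\|^{1+1/\mu}$.
\end{proof}

\paragraph{Sufficient decrease}
The next two lemmas adapt the estimates of~\cite{BHFF} to general runs.

\begin{lemma}\label{lem:decrease}
All runs starting in a given compact subset of $(0,1)^N$ stay in a common compact cube $\Sigma\subset(0,1)^N$. They satisfy
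\begin{gather}
G(Q^t)-G(Q^{t+1})\ge2\|Q^{t+1}-Q^t\|^2,\label{eq:dec}\\
c\,|\partial_{i_t}G(Q^t)|\le\|Q^{t+1}-Q^t\|\le\tfrac14|\partial_{i_t}G(Q^t)|,\label{eq:step}
\end{gather}
where $c$ depends only on $\Sigma$ and $\Lambda$.
\end{lemma}

\begin{proof}
By~\eqref{eq:update}, $\logit q_i^{t+1}$ is a convex combination of $\logit q_i^t$ and $\logit p_i-\beta\partial_i\Omega(Q^t)$. The latter is uniformly bounded, which gives $\Sigma$. The function minimized at step $t$ has second derivative at least $4$, is at least $G$, and equals $G(Q^t)$ at $q_i^t$. This gives~\eqref{eq:dec}. Finally,~\eqref{eq:step} follows from~\eqref{eq:update}, since the derivative of $\logit$ is at least $4$ and is bounded on compact subsets of $(0,1)$.
\end{proof}

\paragraph{Gradient bound}
For an essentially cyclic run with period $T$, put
\[
Y^n=Q^{nT},\qquad D_n=\sum_{t=nT}^{(n+1)T-1}\|Q^{t+1}-Q^t\|.
\]

\begin{lemma}\label{lem:grad}
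With constants depending only on $G$, $\Sigma$, $\Lambda$ and $T$,
\[
G(Y^n)-G(Y^{n+1})\ge\frac2TD_n^2,\qquad c\,\|\nabla G(Y^n)\|\le D_n\le C\,\|\nabla G(Y^n)\|.
\]
\end{lemma}

\begin{proof}
The first inequality follows from~\eqref{eq:dec} and the Cauchy--Schwarz inequality. Let $L$ be a Lipschitz constant of $\nabla G$ on $\Sigma$. Each index $i$ is updated at some time $t$ of the window, so by~\eqref{eq:step},
\[
|\partial_iG(Y^n)|\le|\partial_iG(Q^t)|+LD_n\le CD_n.
\]
Conversely,~\eqref{eq:step} gives $\|\nabla G(Q^{t+1})\|\le(1+L/4)\|\nabla G(Q^t)\|$. So each of the $T$ steps has length at most $(1+L/4)^T\|\nabla G(Y^n)\|$.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Convergence]\label{thm:main}
Let $\Psi$ be any energy on $\{0,1\}^N$, let $p$ be any prior, and let $\beta>0$.
\begin{itemize}
\item[(i)] Every fair run converges to a critical point $\Qb$ of $G$.
\item[(ii)] Every essentially cyclic run satisfies
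\[
\|Q^t-\Qb\|=O\big(t^{-1/M_N}\big),\qquad M_N=(10N^2)^{4N(5+\log_2\log_2N)}.
\]
\item[(iii)] If $\beta$ lies outside a finite set, which depends only on $\Psi$ and $p$, then every essentially cyclic run satisfies $\|Q^t-\Qb\|=O(\tau^t)$ for some $\tau<1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $G$ is bounded below, Lemma~\ref{lem:decrease} shows that $\|Q^{t+1}-Q^t\|\to0$ and $\partial_{i_t}G(Q^t)\to0$. Among the cluster points of the run, choose $\Qb$ such that $I=\{i:\partial_iG(\Qb)\ne0\}$ has the largest cardinality. For every small $\varepsilon>0$, the closed ball $U$ of radius $\varepsilon$ around $\Qb$ has two properties.
\begin{itemize}
\item For $i\in I$, $|\partial_iG|$ is bounded away from $0$ on $U$. Hence, for large $t$, $Q^t\in U$ implies $i_t\notin I$.
\item By Lemma~\ref{lem:isolated}(a), $\Qb$ is the only point of $U$ that agrees with $\Qb$ on the coordinates in $I$ and satisfies $\partial_jG=0$ for all $j\notin I$.
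\end{itemize}
Suppose that the run does not converge to $\Qb$. For small $\varepsilon$ it then lies outside $U$ infinitely often. Take times $t_k\to\infty$ with $Q^{t_k}\to\Qb$, and let $t'_k$ be the first exit time from $U$ after $t_k$. For large $k$, the coordinates in $I$ do not change between $t_k$ and $t_k'$. So a subsequence of $Q^{t'_k}$ converges to a point $Q'$ on the boundary of $U$ that agrees with $\Qb$ on $I$. This is a cluster point with $\partial_iG(Q')\neq0$ for all $i\in I$. By maximality, $\partial_jG(Q')=0$ for all $j\notin I$, which contradicts the second property.

Thus $Q^t\to\Qb$. The indices in $I$ are then updated only finitely often, so $I$ is empty by fairness.

(ii) We apply the argument of Attouch and Bolte~\cite{AB}, with $\mu$ and $\theta$ from Proposition~\ref{prop:KL}. Let $e_n=G(Y^n)-G(\Qb)\ge0$. If some $e_n$ vanishes, the run is eventually constant by~\eqref{eq:dec}. Otherwise, Lemma~\ref{lem:grad} gives, for large $n$,
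\[
e_n-e_{n+1}\ge c\,D_ne_n^\theta\qquad\text{and}\qquad e_n-e_{n+1}\ge c\,e_n^{2\theta}.
\]
By concavity, the first inequality yields $e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge cD_n$. Summing, we get $\|Q^t-\Qb\|\le Ce_n^{1-\theta}$ for all $t\ge nT$.

If $\mu=1$, then $2\theta=1$ and the second inequality shows that $e_n$ decays geometrically. If $\mu>1$, it yields $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge c$ by convexity. Then $e_n=O(n^{-1/(2\theta-1)})$, and
\[
\|Q^t-\Qb\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)=O\big(t^{-1/(\mu-1)}\big).
\]
Since $\mu\le M_N$, this proves (ii).

(iii) Outside the finite set of Lemma~\ref{lem:isolated}(b), every critical point has $\mu=1$.
\end{proof}

\section{Slow convergence of the algorithm}

We now show that the exponent in Theorem~\ref{thm:main}(ii) must be exponentially small. In this section $\beta=1$.

\subsection{A general lower bound}

Let $\Qb$ be a critical point at which the Hessian of $G$ in the variables $q_2,\dots,q_N$ is positive definite. For small $s$, the restriction of $G$ to the hyperplane $q_1=\overline q_1+s$ has a unique critical point $\gamma(s)$ near $\Qb$. It is a local minimizer of that restriction and depends analytically on $s$. Put $\varphi(s)=G(\gamma(s))-G(\Qb)$.

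\begin{definition}
For an even integer $\ell\ge4$, such a point $\Qb$ is a \emph{valley of order $\ell$} if $\varphi(s)=cs^\ell+O(s^{\ell+1})$ with $c>0$.
\end{definition}

A valley is a strict local minimum of $G$.

\begin{lemma}\label{lem:slow}
Let $\Qb$ be a valley of order $\ell$, and fix $\Lambda$ and $T$. There is a nonempty open set of starting points from which every essentially cyclic run with these parameters converges to $\Qb$ and satisfies $\|Q^t-\Qb\|\ge c\,t^{-1/(\ell-2)}$ for all $t\geq1$.
\end{lemma}

\begin{proof}
Write $s=q_1-\overline q_1$ and $h(Q)=G(Q)-G(\gamma(s))$. In a small open ball $U$ around $\Qb$ we have $h\ge0$, and both $\sqrt h$ and $\|(\partial_2G,\dots,\partial_NG)\|$ are comparable to $\|Q-\gamma(s)\|$. Moreover $\nabla G(\gamma(s))=(\varphi'(s),0,\dots,0)$. Let $s_n$ and $h_n$ denote the values of $s$ and $h$ at $Y^n$. Whenever $Y^n\in U$, Lemma~\ref{lem:grad} gives
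\begin{equation}\label{eq:Dn}
c\sqrt{h_n}\le D_n\le C\big(\sqrt{h_n}+|s_n|^{\ell-1}\big).
\end{equation}
We will choose $K$, and then a small $s_*>0$ with $\varphi'>0$ on $(0,2s_*]$. Define
\[
V=\big\{Q\in U:\ 0<s<s_*,\ \ h(Q)<Ks^{2\ell-2},\ \ G(Q)-G(\Qb)<\varphi(s_*)\big\}.
\]
This set is open and contains $\gamma(s)$ for $0<s<s_*$.

Suppose that $Y^n\in V$. By~\eqref{eq:Dn}, $D_n\le C(\sqrt K+1)s_n^{\ell-1}$. If $s_*$ is small enough in terms of $K$, then $D_n\le s_n/2$ and $Y^{n+1}\in U$. In particular $s_{n+1}>0$ and $|\varphi(s_{n+1})-\varphi(s_n)|\le Cs_n^{\ell-1}D_n$. Lemma~\ref{lem:grad} and~\eqref{eq:Dn} now give
\[
h_{n+1}\le h_n-\frac2TD_n^2+Cs_n^{\ell-1}D_n
\le h_n-\frac1TD_n^2+C_1s_n^{2\ell-2}
\le(1-c_1)h_n+C_1s_n^{2\ell-2},
\]
where $c_1\in(0,1)$ and $C_1>0$ do not depend on $K$. Take $K=2C_1/c_1$. Since $s_{n+1}/s_n=1+O(s_*^{\ell-2})$, for small $s_*$ we obtain
\[
h_{n+1}<(1-c_1/2)Ks_n^{2\ell-2}\le Ks_{n+1}^{2\ell-2}.
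\]
Also $\varphi(s_{n+1})\le G(Y^{n+1})-G(\Qb)<\varphi(s_*)$, so $s_{n+1}<s_*$. Hence $Y^{n+1}\in V$.

A run started in $V$ thus has $Y^n\in V$ for all $n$. By Lemma~\ref{lem:grad}, $\nabla G(Y^n)\to0$. So $h_n\to0$ and $\varphi'(s_n)\to0$, and the run converges to $\Qb$. The bounds $|s_{n+1}-s_n|\le\min(Cs_n^{\ell-1},s_n/2)$ imply $s_{n+1}^{2-\ell}\le s_n^{2-\ell}+C$. Therefore $s_n\ge c(n+1)^{-1/(\ell-2)}$. Within the $n$-th window, $\|Q^t-\Qb\|\ge s_n-D_n\ge s_n/2$.
\end{proof}

\subsection{Models}

\paragraph{General energies}
The idea is to make successive variables follow rapidly increasing powers of $s$ along the valley. Their products then supply enough monomials to cancel the Taylor series of the entropy to exponentially high order.

\begin{proposition}\label{prop:exp}
For every $N\ge4$, some model on $N$ variables has a valley of order $\ell\ge3(3/2)^{N-4}$.
\end{proposition}

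\begin{proof}
Take the uniform prior and the coordinates $x_i=2q_i-1$; this affine change does not affect the order of a valley. Then $G=\Omega+\sum_if(x_i)$, with $f(0)=0$ and $f'(x)=\operatorname{artanh}x=x+O(x^3)$.

\emph{Weights.} Give $x_i$ the weight $a_i$, where
\[
a_1=\dots=a_4=1,\qquad A_n=a_1+\dots+a_n,\qquad a_{n+1}=\lfloor A_n/2\rfloor\quad(n\ge4).
\]
Then $a_4<a_5<a_6<\cdots$ and $A_{n+1}-1\ge\frac32(A_n-1)$. Let $\ell$ be the largest even integer at most $A_N$. It satisfies $\ell\ge4$ and $\ell\ge A_N-1\ge3(3/2)^{N-4}$.

By induction, every integer between $0$ and $A_n$ is the weight of a squarefree monomial in $x_1,\dots,x_n$. We can therefore make the following choices.
\begin{itemize}
\item For $5\le n\le N$, let $m_n$ be a squarefree monomial of weight $a_n$ in $x_1,\dots,x_{n-1}$.
\item For $3\le b\le\ell$, let $v_b$ be a squarefree monomial of weight $b$ all of whose variables have weight less than $b/2$. To find one, use $x_1,\dots,x_n$, where $n\ge4$ is the least index with $b\le A_n$. Either $n=4$ and $b>2a_n=2$, or $b>A_{n-1}\ge2a_n$.
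\end{itemize}
For real parameters $\xi=(\xi_3,\dots,\xi_\ell)$, define the multilinear polynomial
\[
\Omega=-\frac13\sum_{1\le i<j\le4}x_ix_j-\sum_{n=5}^Nx_nm_n+\sum_{b=3}^\ell\xi_bv_b.
\]
The monomials $x_nm_n$ and $v_b$ have degree at least three. So $x=0$ is a critical point, and the Hessian in $x_2,\dots,x_N$ has its eigenvalues in $\{\frac13,1,\frac43\}$, for every $\xi$.

\emph{The curve $\gamma$.} Substitute $x_i=s^{a_i}y_i$, with $y_1=1$. The nonzero terms $\partial_i(x_nm_n)$ with $n>i$ have weight $2a_n-a_i>a_i$. The nonzero terms $\partial_iv_b$ have weight $b-a_i>a_i$. Hence $s^{-a_i}\partial_iG$ is analytic in $(s,y,\xi)$, and at $s=0$ it equals
\[
y_i-\frac13\sum_{j\le4,\,j\ne i}y_j\quad(i=2,3,4),\qquad\qquad y_i-m_i(y)\quad(i\ge5).
\]
These expressions vanish at $y=(1,\dots,1)$, where their Jacobian in $y_2,\dots,y_N$ is block triangular and invertible. By the implicit function theorem, $\gamma_i(s)=s^{a_i}(1+O(s))$ for every $\xi$, and $\gamma$ is analytic in $(s,\xi)$.

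\emph{Choice of $\xi$.} Write $\varphi(s)=\sum_j\varphi_j(\xi)s^j$. We have $\varphi_0=\varphi_1=0$ and $\varphi_2=4\cdot\frac12-6\cdot\frac13=0$. Since $\gamma_1=s$ does not depend on $\xi$ and $\partial_iG(\gamma)=0$ for $i\ge2$,
\[
\frac{\partial\varphi}{\partial\xi_b}=v_b(\gamma(s))=s^b(1+O(s)).
\]
Thus $\varphi_b-\xi_b$ depends only on $\xi_3,\dots,\xi_{b-1}$. Choosing $\xi_3,\dots,\xi_\ell$ in turn, we obtain $\varphi_3=\dots=\varphi_{\ell-1}=0$ and $\varphi_\ell=1$.
\end{proof}

\paragraph{Pairwise energies}

\begin{proposition}\label{prop:star}
For every $N\ge2$, some pairwise model on the star with $N$ vertices has a valley of order $2N$.
\end{proposition}

\begin{proof}
Take the uniform prior, write $q_1=\varepsilon(1+s)$, and set
\[
\Omega=\xi q_1+\sum_{j=2}^Nq_j\big(u_js-\log(\varepsilon w_j/u_j^2)\big),
\]
with parameters $\varepsilon\in(0,1)$, $u_j,w_j>0$ and $\xi\in\RR$. The Hessian of $G$ in $q_2,\dots,q_N$ is diagonal and positive. Minimizing over these variables leaves, up to a constant,
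\[
\varphi(s)=l\big(\varepsilon(1+s),\tfrac12\big)+\xi\varepsilon s-\sum_j\log\big(1+\varepsilon w_ju_j^{-2}e^{-u_js}\big).
\]
Therefore
\[
\frac{\varphi''(s)}\varepsilon=\frac1{(1+s)(1-\varepsilon-\varepsilon s)}-\sum_j\frac{w_je^{-u_js}}{(1+\varepsilon w_ju_j^{-2}e^{-u_js})^2}.
\]
The right side is analytic at $\varepsilon=0$, where its coefficient of $s^k$ is
\[
\frac{(-1)^k}{k!}\Big(\int_0^\infty u^ke^{-u}\,du-\sum_jw_ju_j^k\Big).
\]
Let $u_j$ and $w_j$ be the nodes and weights of the Gauss--Laguerre rule with $N-1$ nodes. These coefficients then vanish for $k<2N-2$. For $k=2N-2$, the expression in parentheses equals $\int_0^\infty\prod_j(u-u_j)^2e^{-u}\,du>0$.

The Jacobian of $(u,w)\mapsto(\sum_jw_ju_j^k)_{0\le k<2N-2}$ is a confluent Vandermonde matrix with distinct nodes, up to nonzero column factors, so it is invertible. By the implicit function theorem, for small $\varepsilon>0$ we can adjust $(u,w)$ so that $\varphi''(s)=cs^{2N-2}+O(s^{2N-1})$ with $c>0$. Finally, choose $\xi$ so that $\varphi'(0)=0$.
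\end{proof}

\subsection{Worst-case rate}

\begin{theorem}[Slow convergence]\label{thm:slow}
Fix $\Lambda\ge0$ and $T\ge N$. In each case below there are an energy and a prior such that every essentially cyclic run with these parameters, started at the prior, converges to a strict local minimum $\Qb$ and satisfies the stated bound for all $t\ge1$.
\begin{itemize}
\item[(i)] For $N\ge4$: $\ \|Q^t-\Qb\|\ge c\,t^{-(2/3)^{N-3}}$.
\item[(ii)] For $N\ge2$, with a pairwise energy on a star: $\ \|Q^t-\Qb\|\ge c\,t^{-1/(2N-2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:slow} to the models of Propositions~\ref{prop:exp} and~\ref{prop:star}. In the first case, $\ell-2\ge\ell/2\ge(3/2)^{N-3}$. Let $Q^0$ be a starting point given by the lemma. Replace the prior $p$ by $Q^0$, and add $\sum_i(\logit q_i^0-\logit p_i)X_i$ to $\Psi$. This leaves the posterior and the updates unchanged, and the runs now start at the prior.
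\end{proof}

\begin{corollary}
Let $\alpha_N$ be the supremum of the exponents $\alpha$ such that the algorithm of~\cite{BHFF}, with a fixed $\lambda\ge0$, satisfies $\|Q^t-\Qb\|=O(t^{-\alpha})$ for every model on $N$ binary variables. For $N\ge4$,
\[
\frac1{M_N}\le\alpha_N\le\Big(\frac23\Big)^{N-3}.
\]
In particular, $\log(1/\alpha_N)=N^{1+o(1)}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(ii) with Theorem~\ref{thm:slow}(i).
\end{proof}

\section{Conclusion}

On binary models, alternating minimization of the mean field objective converges in every fair order. In an essentially cyclic order it converges linearly at all but finitely many temperatures, and at the remaining ones its worst-case exponent is $2^{-N^{1+o(1)}}$. Both bounds hold with or without the proximal term.

Two gaps remain. Our bounds on $\log(1/\alpha_N)$ differ by a factor of order $\log N\log\log N$. Also, the exponentially slow examples use interactions of high order, and we do not know whether the worst exponent for pairwise models is polynomially or exponentially small in $N$.

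\end{document}
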